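# Smooth Bandit Optimization: Optimal Exponents for Interactions and Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit optimization when the reward is a sum of $\alpha$-Hölder functions of $r$ variables each. The groups of variables may overlap, the action set is arbitrary, and the rewards may change adversarially. For every $\alpha>0$ we obtain regret $T^{\frac{r+\alpha}{r+2\alpha}+o(1)}$. This exponent is optimal and does not depend on the ambient dimension. We also find the optimal exponent for mixed and anisotropic smoothness. Both results follow from a theorem on misspecified linear bandits: if each action has a bounded number of nonzero features out of $n$, the usual $\sqrt n$ amplification of the approximation error becomes subpolynomial. Finally, we show that the factor $T^{o(1)}$ cannot be replaced by logarithms. For pairwise interactions on a cube of dimension at least five, logarithms suffice when $\alpha\le2$, but a factor $\exp(c\sqrt{\ln T})$ is necessary when $\alpha>2$.

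## 1 Introduction

In a continuum-armed bandit problem, a learner optimizes an unknown function from noisy evaluations and pays for each evaluation by its suboptimality. Liu, Wang and Singh (2021) determined how much higher-order smoothness helps. For $\alpha$-Hölder rewards on $[0,1]^d$, the minimax regret is $T^{\frac{d+\alpha}{d+2\alpha}}$ up to logarithms, which is $T$ times the regression rate of Stone (1982). The exponent tends to one as $d$ grows.

Regression has a classical remedy. If the function is a sum of components of at most $r$ variables each, then $r$ replaces $d$ in the rate (Stone, 1985, 1994). Bounds on mixed derivatives have a similar effect. This paper asks whether the same is true of regret.

The difficulty is that a bandit algorithm cannot choose a convenient design. It must mostly sample near-optimal actions. When the components share variables, these actions may form a thin curved set with no product structure. Dividing the whole domain into bins brings back the dimension $d$. Fitting one global linear model of dimension $n$ multiplies the approximation error by $\sqrt n$, which spoils the exponent and is unavoidable for general features.

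We show that this amplification almost disappears when the feature vectors are sparse, as they are for splines, tile codings and sums of local polynomials. No condition on the geometry of the action set is needed. As a result, the exponents from regression carry over to regret.

### 1.1 Related Works

**Continuum-armed bandits.** Kleinberg (2005) and Bubeck et al. (2011) treat Hölder-continuous rewards. Liu et al. (2021) reach all $\alpha>1$ by running a misspecified linear bandit in each bin. The closest structured result is that of Cai and Pu (2022), who obtain the optimal exponent for sums of univariate functions of separate coordinates. There the maximization splits across coordinates, which fails for interactions and for constrained action sets. Additive Gaussian process methods (Kandasamy et al., 2015; Rolland et al., 2018) work with a kernel model in place of a Hölder ball.

**Misspecified linear bandits.** With $n$ features and uniform approximation error $\epsilon$, Lattimore, Szepesvári and Weisz (2020) obtain regret $\sqrt{nT}+\sqrt n\,\epsilon T$, up to logarithms of the horizon and the number of actions. Building on Du et al. (2020), they show that the amplification is necessary in general. It can be avoided for features supported on the cells of a single partition (Liu et al., 2021; Maran et al., 2024). Maran and Szepesvári (2025, 2026) relate it to Lebesgue constants and bound those for structured kernels. Dong and Yang (2023) study sparse parameters. Here the parameter is dense, and the features come from several partitions that overlap arbitrarily.

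**Spanners.** Barycentric and volumetric spanners express all actions through a few of them, with coefficients small in $\ell_\infty$ or $\ell_2$ (Awerbuch and Kleinberg, 2008; Hazan and Karnin, 2016). Misspecification is governed by the $\ell_1$ norm. For general vectors, spanners of polynomial size need $\ell_1$ norm nearly $\sqrt n$ (Bhaskara et al., 2023). For incidence vectors of graphs, short cycles give much better bounds (Althöfer et al., 1993). Our main technical result is an analogue of this last fact for real vectors of any fixed sparsity.

### 1.2 Contributions

1. We show that among any $n^{1+o(1)}$ sparse vectors in $[-1,1]^n$, one is nearly a combination of the others with coefficients of $\ell_1$ norm $n^{o(1)}$ (Theorem 4). This gives regret $(nT)^{o(1)}(\sqrt{nT}+\epsilon T)$ for misspecified linear bandits with sparse features (Theorem 7).
2. We determine the minimax regret exponent for sums of Hölder functions of known low-dimensional maps (Theorem 8). We do the same for classes defined by a downward closed family of bounded partial derivatives (Theorem 9).
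3. We identify a transition at $\alpha=2$. Above it, the regret for pairwise interactions exceeds $T$ times the regression rate by more than any power of $\ln T$ (Theorem 10).

Section 2 sets up the problem. Section 3 gives the algorithm and its guarantees, Section 4 the transition, and Section 5 some open questions. The proofs are in the appendix.

## 2 Problem Formulation

Reward functions $f_1,\dots,f_T$ on an action set $\mathcal X$ are fixed in advance. In round $t$ the learner chooses $x_t$ and observes $y_t=f_t(x_t)+\xi_t$. Its regret is
$$R(T)=\sup_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big).$$
We assume $T\ge3$. The *stochastic* case is $f_1=\dots=f_T$. All our lower bounds hold in that case, with standard Gaussian noise.

**Definition 1.** Let $l$ be the largest integer strictly below $\alpha$. The Hölder ball $\Sigma_r(\alpha,L)$ consists of the functions $g$ on $[0,1]^r$ whose partial derivatives of orders $0,\dots,l$ are bounded by $L$, and which satisfy
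$$|D^kg(u)-D^kg(u')|\le L\|u-u'\|_\infty^{\alpha-l}\qquad\text{for } |k|=l.$$

**Assumptions.**

- **G1.** The set $\mathcal X$ is arbitrary, and $\|f_t\|_\infty\le1$.
- **G2.** There are known maps $u_j:\mathcal X\to[0,1]^{r_j}$ and unknown functions $g_{t,j}\in\Sigma_{r_j}(\alpha_j,L)$ such that
$$f_t(x)=\sum_{j=1}^K g_{t,j}(u_j(x)).$$
- **G3.** The noise variables $\xi_t$ are independent, centered and $\sigma$-sub-Gaussian.

The maps $u_j$ need no regularity. Taking all projections onto $r$ coordinates gives the interaction model of order $r$, on any subset of the cube. We write
$$\beta=\min_j\ \alpha_j/r_j.$$
Unless stated otherwise, positive constants $c,C$ may depend on $K,L,\sigma$ and the pairs $(r_j,\alpha_j)$. They do not depend on $T$, $\mathcal X$ or the maps $u_j$.

## 3 Algorithm and Analysis

### 3.1 Algorithm Overview

We bin the domain of each component separately and use a Taylor polynomial in each bin. An action meets one bin per component, so its feature vector is sparse.

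**Lemma 2.** Assume G2, and let $l_j$ be the largest integer strictly below $\alpha_j$. For each $n_0\ge1$ there is a known map $\phi:\mathcal X\to[-1,1]^n$, with $n\le Cn_0$, whose values have at most $s=\sum_j\binom{l_j+r_j}{r_j}$ nonzero entries. For each $t$, some $\theta_t$ with $\|\theta_t\|_\infty\le L$ satisfies
$$\sup_x|f_t(x)-\langle\phi(x),\theta_t\rangle|\le Cn_0^{-\beta}.$$

We then run exponential weights on this linear model. Rewards are estimated by combinations of observations with small $\ell_1$ norm, which keeps the bias close to the approximation error. The main task is to show that such combinations exist.

### 3.2 Spanning Sparse Features

**Definition 3.** A list of vectors $(v_b)$ *$(\Lambda,M)$-spans* a vector $v$ if there are real weights $w_b$ with
$$\sum_b|w_b|\le\Lambda,\qquad \Big\|v-\sum_bw_bv_b\Big\|_1\le\frac1M.$$
A *spanner* of a set is a subset that spans each member of the set.

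**Theorem 4.** For each $s\ge1$ there is a constant $C_s$ with the following property. Let $M\ge3$ and $n\le M$, and put
$$\Lambda=\exp\big(C_s(\ln M)^{1-c_s}\big),\qquad c_s=\frac1{s\,4^{s+1}}.\tag{1}$$
In any list of at least $n\Lambda$ vectors in $[-1,1]^n$, each with at most $s$ nonzero entries, some member is $(\Lambda,M)$-spanned by the others.

The proof, in Appendix A.2, views the list as a set with $s$ partitions. Linear functions of the vectors are then sums of functions that have low rank on the cells of one partition. We construct an operator with small absolute row sums that nearly annihilates all such functions. One of its rows supplies the weights.

Removing one component by regression disturbs the others. We therefore order the regressions recursively, so that each surviving term has been averaged over all the partitions many times. On a suitable weighted sublist, such terms have nearly low rank, and one more regression removes them.

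**Corollary 5.** Every finite nonempty set $Y$ of vectors as in Theorem 4 has a $(\Lambda,M)$-spanner of size at most $4n\Lambda\log_2(2|Y|)$.

### 3.3 The Misspecified Linear Bandit Algorithm

**Assumptions.** In this subsection G2 is replaced by the following.

- **A1.** A known map $\phi:\mathcal X\to[-1,1]^n$ has at most $s$ nonzero entries at each action.
- **A2.** For each $t$, some $\theta_t$ with $\|\theta_t\|_\infty\le B$ satisfies $\sup_x|f_t(x)-\langle\phi(x),\theta_t\rangle|\le\epsilon$. The bound $B\ge1$ is known.

Let $M=\lceil3nBT\rceil$ and take $\Lambda$ from (1). Round the features to the nearest multiples of $1/M$, and keep one action for each rounded vector that occurs. The resulting set $\mathcal X_0$ has at most $M^{3s}$ actions. Spanning of actions refers to their unrounded features. By Corollary 5, every subset of $\mathcal X_0$ has a spanner of size at most
$$N_*=4n\Lambda\log_2(2|\mathcal X_0|).$$
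All spanners below are chosen within this size.

The first algorithm turns spanners into estimation weights for a given sampling distribution. Removing spanners repeatedly is an idea from graph sparsification (Koutis, 2014).

> **Algorithm 1: estimation weights.**
> *Input:* a distribution $p$ with support $\mathcal X_0$, and a spanner $S_1$ of $\mathcal X_0$.
>
> 1. Set $\nu_1=p$.
> 2. For $i=1,2,\dots$, while $\nu_i\neq0$:
>    - If $i>1$, choose a spanner $S_i$ of the support of $\nu_i$.
>    - For $x$ in that support, let $w_i(x,\cdot)$ be its spanning weights on $S_i$.
>    - Set $m_i=\min_{y\in S_i}\nu_i(y)$ and $\nu_{i+1}=\nu_i-m_i\mathbf 1_{S_i}$.
> 3. With $\tau(x)=\sum_{i:\nu_i(x)>0}m_i$, return
> $$W(x,y)=\frac1{\tau(x)}\sum_{i:\nu_i(x)>0}m_iw_i(x,y).$$

**Lemma 6.** Suppose that $p\ge\gamma/N_*$ on $S_1$, where $0<\gamma\le1$. Then, for each $x$, the weights $W(x,\cdot)$ satisfy both inequalities of Definition 3 for $\phi(x)$. Moreover,
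$$\frac{|W(x,y)|}{p(y)}\le\frac{\Lambda N_*}{\gamma},\qquad \sum_{x,y}p(x)\frac{W(x,y)^2}{p(y)}\le\Lambda^2N_*\ln\frac e\gamma.$$

The second algorithm is exponential weights with forced exploration (Auer et al., 2002; Bubeck et al., 2012). If $T<4N_*$, it may play arbitrarily.

> **Algorithm 2: misspecified bandit with sparse features.**
>
> Fix a spanner $S_1$ of $\mathcal X_0$. Set $\gamma=\sqrt{N_*/T}$ and $\eta=\gamma/(\Lambda N_*)$. For $t=1,\dots,T$:
>
> 1. Define a distribution on $\mathcal X_0$ by $q_t(x)\propto\exp\big(\eta\sum_{t'<t}\hat f_{t'}(x)\big)$.
> 2. Draw $x_t$ from $p_t=(1-\gamma)q_t+\gamma\,\mathrm{Unif}(S_1)$ and observe $y_t$.
> 3. Obtain $W_t$ from Algorithm 1 with input $p_t,S_1$.
> 4. Set $\hat f_t(x)=W_t(x,x_t)\,y_t/p_t(x_t)$.

**Theorem 7.** Under G1, G3, A1 and A2, Algorithm 2 satisfies
$$R(T)\le C(\Lambda\ln M)^{3/2}\sqrt{nT}+6\Lambda\,\epsilon T,$$
where $C$ depends only on $s$ and $\sigma$. The algorithm does not need to know $\epsilon$.

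### 3.4 Regret for Sums of Hölder Functions

Taking $n_0=T^{1/(2\beta+1)}$ in Lemma 2 balances the two terms of Theorem 7.

**Theorem 8.** Under G1–G3, Algorithm 2 with these features satisfies
$$R(T)\le T^{\frac{\beta+1}{2\beta+1}}\exp\big(C(\ln T)^{1-c}\big).$$
Conversely, suppose that some $u_j$ with $\alpha_j/r_j=\beta$ is onto. Then every algorithm has regret at least $c\,T^{\frac{\beta+1}{2\beta+1}}$ on some instance.

Thus a sum has the exponent of its hardest component. For interactions of order $r$ on a cube of any fixed dimension, this is $\frac{r+\alpha}{r+2\alpha}$.

### 3.5 Regret under Mixed and Anisotropic Smoothness

Let $\mathcal K\subset\mathbb N_0^d$ be a finite set of multi-indices that contains the unit vectors and is closed under decreasing coordinates. Let $\mathcal W(\mathcal K)$ consist of the functions on $[0,1]^d$ for which $D^kf$ is continuous and bounded by one for all $k\in\mathcal K$. Define
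$$\beta(\mathcal K)=\max\{t:(t,\dots,t)\in\operatorname{conv}\mathcal K\}.$$

**Theorem 9.** Assume G3 and $f_t\in\mathcal W(\mathcal K)$, and put $\beta=\beta(\mathcal K)$. For each $\delta>0$, Algorithm 2 with suitable features satisfies
$$R(T)\le C(\mathcal K,\sigma,\delta)\,T^{\frac{\beta+1}{2\beta+1}+\delta}.$$
Every algorithm has regret at least $c(\mathcal K)\,T^{\frac{\beta+1}{2\beta+1}}$ on some instance.

Isotropic smoothness, $|k|\le\alpha$, gives $\beta=\alpha/d$. Anisotropic smoothness of integer orders $\alpha_1,\dots,\alpha_d$ gives $1/\beta=\sum_i1/\alpha_i$. Mixed smoothness, $\max_ik_i\le\alpha$, gives $\beta=\alpha$ in every dimension.

### 3.6 Comparison with Existing Bounds

The general bound $\sqrt{nT}+\sqrt n\,\epsilon T$ with $\epsilon=n^{-\beta}$ gives the exponent $\frac12+\frac1{4\beta}$. This is suboptimal for every $\beta$, and vacuous for $\beta\le1/2$. Our exponent is $\frac12+\frac1{4\beta+2}$. The table compares the exponents of $T$ in two examples on $[0,1]^d$.

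| Reward class | Bins in $d$ dimensions | General misspecified bound | This paper (optimal) |
|---|---|---|---|
| Pairwise interactions, $\alpha=3$ | $\frac{d+3}{d+6}$ | $2/3$ | $5/8$ |
| Mixed smoothness, $\mathcal K=\{0,1\}^d$ | $\frac{d+1}{d+2}$ | $3/4$ | $2/3$ |

## 4 The Cost of Higher-Order Smoothness

For a single Hölder function, regret and estimation error agree up to a factor $T$ and logarithms. For sums this can fail.

**Theorem 10.** Let $R^*(T)$ be the stochastic minimax regret, under standard Gaussian noise, for rewards
$$f(x)=\sum_{i<j}g_{ij}(x_i,x_j),\qquad x\in[0,1]^d,$$
with $g_{ij}\in\Sigma_2(\alpha,L)$ and $\|f\|_\infty\le1$.

(a) If $\alpha\le2$, then $R^*(T)\le C\,T^{\frac{\alpha+2}{2\alpha+2}}\sqrt{\ln T}$.

(b) If $\alpha>2$ and $d\ge5$, then for all large $T$,
$$\exp\big(c\sqrt{\ln T}\big)\le\frac{R^*(T)}{T^{\frac{\alpha+2}{2\alpha+2}}}\le\exp\big(C(\ln T)^{1-c}\big).$$

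Pure exploration has no such transition. A function in this class is a fixed linear combination of its restrictions to the coordinate planes and axes and of its value at the origin. It can therefore be estimated uniformly at the rate $(\ln T/T)^{\alpha/(2\alpha+2)}$ of Stone (1982), for every $\alpha$.

In the hard instance for (b), the maximizers lie on a surface along which bumps in different components cancel. A bump of width $\delta$ has height about $\delta^\alpha$. Leaving the surface far enough to separate the bumps costs about $\delta^2$, up to a small power of $\delta$. When $\alpha>2$, this is too expensive.

The same construction shows that Theorem 4 requires $\Lambda\ge\exp(c\sqrt{\ln n})$ already for $s=3$.

## 5 Conclusion

Low-order interactions and mixed smoothness improve the regret exponent exactly as they improve the regression rate. The reason is that sparse features admit small spanners in $\ell_1$, however they overlap.

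Three questions remain open. The first is the true size of the subpolynomial factor in Theorem 10(b). The second is the dependence on the number of components: our constants deteriorate very quickly with $s$, so the results concern a fixed model and a growing horizon. The third is the optimal tradeoff for these classes when the smoothness is unknown.

## Appendix A: Proofs

Notation introduced in a proof is local to it.

### A.1 Proof of Lemma 2

Divide $[0,1]^{r_j}$ into cubes of side $1/\lceil n_0^{1/r_j}\rceil$. There are at most $2^{r_j}n_0$ of them. For each cube, with center $z$, and each $|k|\le l_j$, use the feature that equals $(u_j(x)-z)^k$ when $u_j(x)$ lies in that cube and zero otherwise. Give it the coefficient $D^kg_{t,j}(z)/k!$. By Taylor's theorem, component $j$ has error at most $Cn_0^{-\alpha_j/r_j}$. Sum over $j$. ∎

### A.2 Proof of Theorem 4

The proof draws on three earlier ideas. One is the link between expansion of small sets and having few large eigenvalues (Arora et al., 2015). Another is outlier removal (Dunagan and Vempala, 2004). The third is the elimination of disconnected terms in many-body scattering (Weinberg, 1964). Everything we need is proved below.

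It suffices to treat $M\ge M_0(s)$. Indeed, the statement is preserved when $C_s$ increases. For $M<M_0$, a large enough $C_s$ forces two members of the list to be within distance $1/M$, by the pigeonhole principle.

Set
$$m=\ln M,\qquad b=4^{-s}/2,\qquad\lambda=m^{-c_s}=m^{-b/(2s)},\qquad\tau=M^{-4}.$$
Keep $N=\lceil n\Lambda\rceil$ members of the list. For large $M$ we have $N\le M^2$ and $2^s\lambda\le1/2$. Implied constants below depend only on $s$, and not on $C_s$.

Padding with zeros if necessary, write
$$v_x=\sum_{j=1}^s a_j(x)\,e_{\pi_j(x)},\qquad |a_j(x)|\le1,\qquad x\in[N].$$
The letters $I,J$ denote nonempty subsets of $[s]$. Two indices $x,y$ are *$J$-adjacent* if $\pi_j(x)=\pi_j(y)$ for some $j\in J$. This relation divides any $X\subset[N]$ into connected *$J$-components*. For $B\subset X$, let $\Gamma_J(B)$ be the set of points of $X$ that are $J$-adjacent to a point of $B$. It contains $B$.

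#### A.2.1 An expanding measure

**Lemma 11.** There are a set $X\subset[N]$ and a probability measure $\mu$ on $X$ with
$$N^{-2}\le\mu(x)\le N^{-1+2^s\lambda}\qquad(x\in X)$$
such that the following holds. For every $J$, every $J$-component $C$ of $X$ and every $B\subset C$, the conditional measure $\mu_C$ satisfies
$$\mu_C(\Gamma_J(B))\ge\mu_C(B)^{1-\lambda}.\tag{2}$$

*Proof.* Consider sets $X$ together with functions $q_J:X\to[0,1]$, where $q_J$ sums to at most one on each $J$-component of $X$. By compactness, some choice maximizes
$$\Phi=\sum_{x\in X}w(x),\qquad w(x)=\prod_Jq_J(x)^\lambda.$$
Deleting points only splits components, so it preserves feasibility. We may therefore assume that $w>0$ on $X$. Put $\mu=w/\Phi$.

Fix $J$ and a $J$-component $C$. The restriction of $q_J$ to $C$ maximizes a sum $\sum_x\kappa_xq_J(x)^\lambda$ with all $\kappa_x>0$. By Hölder's inequality, it sums to one and is proportional to $\kappa_x^{1/(1-\lambda)}$. Then $w$ is proportional to the same quantity, so $q_J=\mu_C$ on $C$.

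The choice $X=[N]$, $q_J=1/N$ shows that $\Phi\ge N^{1-2^s\lambda}$. Since $w\le1$, the upper bound on $\mu$ follows. Since $q_J\ge\mu$, we also have $N\mu(x)\ge w(x)\ge\mu(x)^{1/2}$, which gives the lower bound.

For nonempty $B\subset C$, delete $\Gamma_J(B)\setminus B$ and divide $q_J$ on $B$ by $\mu_C(B)$. The result is feasible, because $B$ is now a union of $J$-components. Its value is
$$\Phi-w(\Gamma_J(B))+\mu_C(B)^{-\lambda}w(B).$$
This is at most $\Phi$, which proves (2). ∎

From now on components refer to $X$, and operators are matrices acting on $L^2(\mu)$. An inequality $|Q|\le R$ between matrices is entrywise.

#### A.2.2 Products of averages

Let $E_J$ be conditional expectation on the $J$-components. A *word* is a nonempty product $R=E_{J_1}\cdots E_{J_i}$, and its *support* is $J=J_1\cup\dots\cup J_i$. Such a word acts separately on each $J$-component. It has nonnegative entries, fixes constants and preserves means. Its adjoint is a word with the same support.

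**Lemma 12.** There is an integer $1\le k\le m^b$ with the following property. Suppose that $|Q|\le KR$ for a word $R$ with support $J$. Then, for every $\delta>0$, the operator $Q$ has at most $(Km^3/\delta)^{2k}$ singular values above $\delta$ on each $J$-component.

*Proof.* We work on one $J$-component $C$, with the measure $\mu_C$.

*Step 1: small sets.* We claim that if $f,g:C\to[0,1]$ have means at most $z\in(0,1]$, then
$$\langle f,Rg\rangle\le12^{|J|-1}z^{1+(\lambda/4)^{|J|-1}}.\tag{3}$$
We use induction on $|J|$. If $E_J$ is a factor of $R$, then $R=E_J$ and the left side is at most $z^2$. This covers $|J|=1$.

Otherwise, consider the shortest prefix of $R$ with support $J$. It gives a factorization $R=R_1E_{J_2}R_2$, where $R_1$ has support $J_1\subsetneq J$, $J_1\cup J_2=J$, and $R_2$ may be the identity. Put
$$h=E_{J_2}R_2g,\qquad u=z^{\lambda/4},\qquad B_1=\{E_{J_1}(f+h)>u\},\qquad B_2=\{h>u\}.$$
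Each $B_i$ is a union of $J_i$-components, so $\Gamma_J(B_1\cap B_2)\subset B_1\cup B_2$. Markov's inequality gives $\mu_C(B_1\cup B_2)\le3z/u$. By (2),
$$\mu_C(B_1\cap B_2)\le\min\{1,3z/u\}^{1+\lambda}\le9z^{1+\lambda/4}.$$

Split $h$ into three parts in $\langle f,R_1h\rangle$. The part on $B_1\cap B_2$ contributes at most $9z^{1+\lambda/4}$. The part on $B_1\setminus B_2$ contributes at most $uz$. For the rest, apply the induction hypothesis on each $J_1$-component outside $B_1$, with the local mean of $f+h$ in place of $z$. That mean is at most $u$, so these components contribute in total at most
$$12^{|J|-2}\cdot2z\cdot u^{(\lambda/4)^{|J|-2}}.$$
Adding the three bounds proves (3).

*Step 2: improved integrability.* Put $\gamma=(\lambda/4)^s$ and $p=(2+\gamma)/(1+\gamma)$. For sets $B,B'$ of measures $z,z'$, (3) gives
$$\langle\mathbf 1_B,R\mathbf 1_{B'}\rangle\le\min\big\{z,\ z',\ 12^s\max(z,z')^{1+\gamma}\big\}\le12^s(zz')^{1/p}.$$
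Every atom has measure at least $M^{-4}$, so $\|f\|_\infty\le M^4\|f\|_p$. Hence
$$\int_0^\infty\mu_C(|f|>t)^{1/p}\,dt\le\int_0^{\|f\|_\infty}\min\{1,\|f\|_p/t\}\,dt\le5m\|f\|_p.$$
Integrating over level sets gives $|\langle f,Rg\rangle|\le A\|f\|_p\|g\|_p$, where $A=25\cdot12^sm^2$. The exponent conjugate to $p$ is $(1+\gamma)p$, so $\|R\|_{p\to(1+\gamma)p}\le A$. For $q\ge2$, Jensen's inequality gives $|Rf|^{q/p}\le R|f|^{q/p}$, and therefore
$$\|R\|_{q\to(1+\gamma)q}\le A.$$
The same bound holds for $R^*$.

*Step 3: singular values.* Take $k=\lceil2\gamma^{-1}\ln(2m)\rceil$. Since $\gamma^{-1}=4^sm^{b/2}$, we have $k\le m^b$ for large $M$. Also $2(1+\gamma)^k\ge4m$, and $\|f\|_\infty\le e\|f\|_{4m}$. So the alternating product $\cdots RR^*R$ of $k$ factors has norm at most $eA^k$ from $L^2$ to $L^\infty$. This also bounds its Hilbert–Schmidt norm. Thus, for large $M$,
$$\operatorname{tr}(R^*R)^k\le e^2A^{2k}\le m^{6k}.$$
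Entrywise domination gives $\operatorname{tr}(Q^*Q)^k\le(Km^3)^{2k}$, and the lemma follows. ∎

#### A.2.3 One regression

A *$J$-space of rank at most $p$* is a space $U=\bigoplus_CU_C$. Here $C$ ranges over the $J$-components, and $U_C$ is a space of functions on $C$ of dimension at most $p$.

**Lemma 13.** For such a space and any $K>0$, there are operators $D,P$ with the following properties.

1. $D$ is multiplication by the indicator of a set of measure at least $1-9pm/K$.
2. $|P|\le KE_J$, and the range of $P$ is a $J$-space of rank at most $p$.
3. $P$ and $D-P$ are contractions of $L^2(\mu)$.
4. $\|(D-P)g\|\le\tau\|g\|$ for all $g\in U$.

*Proof.* Work on one component $C$. Let $\psi(x)$ be the vector of values at $x$ of an orthonormal basis of $U_C\subset L^2(\mu_C)$. For $Y\subset C$, put
$$A_Y=\tau^2\,\mathrm{Id}+\sum_{y\in Y}\mu_C(y)\psi(y)\psi(y)^\top.$$
Start with $Y=C$. While some $x\in Y$ has $\psi(x)^\top A_Y^{-1}\psi(x)>K$, delete it. This multiplies $\det A_Y$ by at most $e^{-K\mu_C(x)}$. In total the determinant can fall by a factor of at most $(1+\tau^{-2})^p\le e^{9pm}$. So the deleted points have measure at most $9pm/K$.

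For the final $Y$, let $D$ be multiplication by $\mathbf 1_Y$, and set
$$P(x,y)=\mathbf 1_Y(x)\mathbf 1_Y(y)\,\psi(x)^\top A_Y^{-1}\psi(y)\,\mu_C(y).$$
The Cauchy–Schwarz inequality gives property 2. The operator $P=DPD$ is self-adjoint, and its nonzero eigenvalues are those of $\mathrm{Id}-\tau^2A_Y^{-1}$. These lie in $[0,1]$, which gives property 3. Finally, if $g=\psi^\top\theta$, then $(D-P)g=\tau^2\mathbf 1_Y\psi^\top A_Y^{-1}\theta$. Its squared norm is at most $\tau^4\theta^\top A_Y^{-1}\theta\le\tau^2\|g\|^2$. ∎

#### A.2.4 The recursion

We maintain an $I$-space $G_I$ for each $I$. Initially,
$$G_{\{j\}}=\{x\mapsto a_j(x)\theta_{\pi_j(x)}:\theta\in\mathbb R^n\},$$
which has rank at most one, and all other $G_I$ are zero.

A *step with label $J$* applies Lemma 13 to a $J$-space $U$ and records the operator $D-P$. It then replaces every $G_I$ by $G_I+DG_I$, and adds the range of $P$ to $G_J$. In products of steps, later steps stand on the left.

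Let $t_\ell=\lceil m^{4^{-\ell}}\rceil$, and define a procedure $\mathrm{Clear}(J)$ as follows.

- If $|J|=1$, take one step with label $J$ and $U=G_J$.
- If $|J|=\ell\ge2$, perform $2t_\ell$ *sweeps*. A sweep calls $\mathrm{Clear}(J\setminus\{j\})$ once for each $j\in J$. Then take one step with label $J$, on a space $U$ chosen in Lemma 14.

We run $\mathrm{Clear}([s])$. Its number of steps $H$ does not depend on the choices of $U$, and
$$H=O(t_2\cdots t_s)=O(m^{1/12}).$$
A step whose label has size $\ell$ uses $K=K_\ell$ in Lemma 13. These numbers are defined recursively. Start from $r_1=1$ and $\omega_0=0$, and set
$$K_\ell=36Hm\,4^Hr_\ell,\qquad\omega_\ell=2\ell t_\ell\,\omega_{\ell-1}+\ln(1+K_\ell),$$
$$r_\ell=2^{s+H}t_\ell\big(e^{2\ell\omega_{\ell-1}}m^3\tau^{-1/t_\ell}\big)^{2k}\qquad(\ell\ge2).$$
Thus $e^{\omega_\ell}$ is the product of the numbers $1+K$ over all steps in a call with $|J|=\ell$.

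We have $\omega_1=O(m^{1/12})$, and for $\ell\ge2$,
$$\omega_\ell=O\big((t_\ell+k)\omega_{\ell-1}+H+k\ln m+km/t_\ell\big).$$
Since $k\le m^b$ and $b\le4^{-\ell}$, induction gives $\omega_\ell=O(m^{1-4^{-\ell}+b})$. In particular,
$$\omega_s=O(m^{1-b}).\tag{4}$$

**Lemma 14.** The spaces $U$ can be chosen so that the following hold.

(i) After $i$ steps, each $G_I$ has rank at most $4^ir_{|I|}$. A step with label $J$ uses a space of rank at most $4^Hr_{|J|}$.

(ii) Consider a call $\mathrm{Clear}(J)$ with $|J|=\ell$. Let $I\subset J$, and let $g$ belong to $G_I$ at the start of the call. Then the product of the steps of the call maps $g$ to a function of norm at most $\varepsilon_\ell\|g\|$, where $\varepsilon_\ell=2^{(H+1)(\ell-1)}\tau$.

*Proof.* We use induction on the order in which calls end. In each call we will choose $U$ with rank at most $r_\ell$ plus the rank of $G_J$. If $i<H$ steps have been taken, this is at most $2\cdot4^ir_\ell$. The update at most doubles each rank and then adds the rank of $P$ to that of $G_J$. So (i) is maintained.

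For $\ell=1$, (ii) is Lemma 13. Let $\ell\ge2$, and let $Z$ be the product of the steps in the sweeps. First fix $I\subsetneq J$ and a unit vector $g\in G_I$.

*Discarding terms.* Expand $Zg$ one step at a time, choosing either $D$ or $-P$ at each step. The *head* of a partial product is the label of the last $P$ chosen, or $I$ if none has been chosen. Every head is a proper subset of $J$. By the update rule, a partial product applied to $g$ lies in the current space $G_{\mathrm{head}}$. It has norm at most one.

Just before each call $\mathrm{Clear}(J\setminus\{j\})$ in a sweep, discard the partial products whose head does not contain $j$. By induction, that call shrinks each such term to norm at most $\varepsilon_{\ell-1}$, and all later steps are contractions. So each discarded term contributes at most $\varepsilon_{\ell-1}$ to $Zg$.

The discarded and surviving products are the leaves of a binary tree of depth at most $H$. There are at most $2^H$ of them in total. Which ones survive depends on $I$ but not on $g$.

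*Surviving terms have nearly low rank.* Write a surviving product as $Q_{t_\ell}\cdots Q_1$, where $Q_i$ comes from sweeps $2i-1$ and $2i$. We claim that the labels of the operators $P$ in $Q_i$ cover $J$.

Some $P$ is chosen in the first of these two sweeps. Otherwise the head would be constant during that sweep, and would have to contain every $j\in J$. Hence, throughout the second sweep, the head is the label of a $P$ in $Q_i$. Just before the call that omits $j$, this label contains $j$. This proves the claim.

It follows that $|Q_i|\le e^{2\ell\omega_{\ell-1}}R_i$ for a word $R_i$ with support $J$. By Lemma 12, on each $J$-component we can write $Q_i=F_i+S_i$ with
$$\|S_i\|\le\tau^{1/t_\ell},\qquad\operatorname{rank}F_i\le\rho:=\big(e^{2\ell\omega_{\ell-1}}m^3\tau^{-1/t_\ell}\big)^{2k}.$$
The product $S_{t_\ell}\cdots S_1$ has norm at most $\tau$. By telescoping, the difference
$$Q_{t_\ell}\cdots Q_1-S_{t_\ell}\cdots S_1$$
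has rank at most $t_\ell\rho$ on each $J$-component.

*The final step.* Let $U$ be the sum of the ranges of these differences, over all $I\subsetneq J$ and all surviving products, together with $ZG_J$. Here $G_J$ is taken at the start of the call. All the operators involved act separately on the $J$-components. So $U$ is a $J$-space, of rank at most $2^{s+H}t_\ell\rho=r_\ell$ plus the rank of $G_J$.

For every $I\subset J$ and every unit $g\in G_I$, the distance from $Zg$ to $U$ is now at most $2^H\varepsilon_{\ell-1}$. The orthogonal projection of $Zg$ onto $U$ has norm at most one. Lemma 13 gives
$$\|(D-P)Zg\|\le\tau+2^H\varepsilon_{\ell-1}\le\varepsilon_\ell.\qquad∎$$

#### A.2.5 Putting it together

Now let $Z$ be the product of all $H$ steps, and let $\bar D$ be the product of their operators $D$. By Lemmas 13 and 14(i), each $D$ removes measure at most $1/(4H)$. So $\bar D$ removes measure at most $1/4$. Expanding the product gives
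$$|Z-\bar D|\le\sum_i\kappa_iR_i,\qquad\kappa_i\ge0,\qquad\sum_i\kappa_i\le e^{\omega_s},\tag{5}$$
where the $R_i$ are words.

For each $j$, there are at most $n$ of the $\{j\}$-components. Those of measure below $1/(4sn)$, taken over all $j$, cover measure at most $1/4$. Choose $x_0$ outside them with $\bar D(x_0,x_0)=1$.

Let $R$ be a word with leftmost factor $E_I$, and let $C$ be the $I$-component of $x_0$. The remaining factors preserve the mean of $\mathbf 1_{\{x_0\}}$, so
$$R(x_0,x_0)\le\frac{\mu(x_0)}{\mu(C)}\le4sn\,N^{-1+2^s\lambda}.$$
Since $n\Lambda\le N\le M^2$, (5) gives
$$|Z(x_0,x_0)-1|\le\frac{4s}{\Lambda}\exp\big(\omega_s+2^{s+1}m^{1-c_s}\big).$$
By (4) and $c_s\le b$, a large enough $C_s$ makes this at most $1/2$. It also ensures that $2e^{\omega_s}\le\Lambda$.

For $y\in X\setminus\{x_0\}$, set $w_y=-Z(x_0,y)/Z(x_0,x_0)$. The rows of a word sum to one, so (5) gives $\sum_y|w_y|\le\Lambda$.

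For $\theta\in[-1,1]^n$, the function $f(x)=\langle v_x,\theta\rangle$ is a sum of $s$ functions of norm at most one, from the initial spaces $G_{\{j\}}$. Lemma 14(ii) gives $\|Zf\|\le s\varepsilon_s$. Since $\mu(x_0)\ge N^{-2}$, for large $M$ we obtain
$$\Big|\Big\langle v_{x_0}-\sum_yw_yv_y,\ \theta\Big\rangle\Big|=\frac{|Zf(x_0)|}{Z(x_0,x_0)}\le2Ns\,\varepsilon_s\le\frac{2s\,2^{(H+1)s}}{M^2}\le\frac1M.$$
Taking the supremum over $\theta$ proves Theorem 4. ∎

### A.3 Proof of Corollary 5

We use a sampling argument in the style of Clarkson (1995). Put $N_0=\lceil n\Lambda\rceil$. In a list of $2N_0$ vectors, fewer than $N_0$ fail to be spanned by the rest of the list. Otherwise those members would contradict Theorem 4.

Draw the list independently and uniformly from $Y$. By symmetry, the last member is spanned by the others with probability above $1/2$. Hence some subset of size below $2N_0\le4n\Lambda$ spans at least half of $Y$. Remove the spanned vectors and repeat. At most $\log_2(2|Y|)$ rounds are needed. ∎

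### A.4 Proof of Lemma 6

Each iteration removes a point from the support. So Algorithm 1 stops, and $p=\sum_im_i\mathbf 1_{S_i}$. Each row of $W$ is a convex combination of spanning weights, which proves the first assertion. Also,
$$|W(x,y)|\le\frac{\Lambda}{\tau(x)}\sum_{i:y\in S_i}m_i=\frac{\Lambda\,p(y)}{\tau(x)},\qquad\tau(x)\ge m_1\ge\frac{\gamma}{N_*}.$$
This proves the first displayed bound, and shows that $\sum_yW(x,y)^2/p(y)\le\Lambda^2/\tau(x)$.

The points with $\tau(x)\le z$ lose all their mass during an initial sequence of iterations whose $m_i$ sum to at most $z$. Hence $p\{\tau\le z\}\le N_*z$, and
$$\sum_x\frac{p(x)}{\tau(x)}\le\int_0^{N_*/\gamma}\min\{1,N_*/u\}\,du=N_*\ln\frac e\gamma.\qquad∎$$

### A.5 Proof of Theorem 7

We have $N_*=O(n\Lambda\ln M)$. If $T<4N_*$, then $R(T)\le2T\le4\sqrt{N_*T}$, which suffices. So assume that $\gamma\le1/2$.

Actions with the same rounded features have features within $2s/M$ in $\ell_1$. Restricting the comparator to $\mathcal X_0$ therefore costs at most $2\epsilon T+s$.

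Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Then $\mathbb E_t\hat f_t(x)=\sum_yW_t(x,y)f_t(y)$. By Lemma 6 and A2, this is within $\zeta=(\Lambda+1)\epsilon+1/T$ of $f_t(x)$.

Telescoping the normalizers of $q_t$ and using $\ln u\le u-1$ gives, for each $x\in\mathcal X_0$,
$$\eta\sum_t\hat f_t(x)-\ln|\mathcal X_0|\le\sum_t\sum_{x'}q_t(x')\big(e^{\eta\hat f_t(x')}-1\big).$$
By Lemma 6, $\eta\hat f_t(x')=ay_t$ with $a=\eta W_t(x',x_t)/p_t(x_t)\in[-1,1]$. For such $a$,
$$e^{ay}-1\le ay+a^2e^{|y|}.$$
Moreover, $\mathbb E_t[e^{|y_t|}\mid x_t]\le C_\sigma:=2e^{1+\sigma^2/2}$. Take expectations, and use $q_t\le2p_t$, $\|q_t-p_t\|_1\le2\gamma$ and the last bound of Lemma 6. This gives
$$R(T)\le\frac{\ln|\mathcal X_0|}{\eta}+2C_\sigma\eta T\Lambda^2N_*\ln\frac e\gamma+2\gamma T+2\zeta T+2\epsilon T+s.$$
The terms containing $\epsilon$ total at most $6\Lambda\epsilon T$. Since $\eta=1/(\Lambda\sqrt{N_*T})$, the others total $O(\Lambda\sqrt{N_*T}\ln M)$. ∎

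### A.6 Proofs of Theorems 8 and 9

All our lower bounds use the following form of the standard change of measure.

**Lemma 15.** Let the noise be standard Gaussian, let $\max g=0$, and let $\Delta>0$ and $N\ge2$. Suppose that functions $h_1,\dots,h_N$ and disjoint sets $A_1,\dots,A_N$ satisfy
$$\max(g+h_a)\ge\Delta,\qquad g+h_a\le\Delta/2\ \text{ off }A_a,\qquad\sum_ah_a^2\le2\Delta^2+\Delta|g|.$$
If $T\Delta^2\le N/100$, then every algorithm has regret at least $T\Delta/5$ on $g$ or on some $g+h_a$.

*Proof.* We may assume that the regret on $g$ is at most $T\Delta$. The divergence from the law under $g$ to the law under $g+h_a$, averaged over $a$, is then
$$\frac1{2N}\,\mathbb E_g\sum_t\sum_ah_a(x_t)^2\le\frac{3T\Delta^2}{2N}\le\frac3{200}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is below $0.1$. So, for some $a$, the expected fraction of rounds spent in $A_a$ under $g+h_a$ is at most $1/N+0.1\le0.6$. Each other round costs at least $\Delta/2$. ∎

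**Proof of Theorem 8.** The upper bound follows from Lemma 2 and Theorem 7, because $\ln M=O(\ln T)$ and
$$\sqrt{n_0T}=Tn_0^{-\beta}=T^{\frac{\beta+1}{2\beta+1}}.$$
For the lower bound, take the cubes of Appendix A.1 for a surjective $u_j$ with $\alpha_j/r_j=\beta$. There are at least $n_0$ of them. Each supports a smooth bump in $\Sigma_{r_j}(\alpha_j,L)$ of height $\Delta=cn_0^{-\beta}$. Compose these bumps with $u_j$. Since $T\Delta^2=c^2n_0$, Lemma 15 applies with $g=0$ when $c$ is small. ∎

**Proof of Theorem 9.** *Upper bound.* We use the decomposition of Smolyak (1963), with a large base so that the sparsity stays bounded. Let $l$ be the largest coordinate that occurs in $\mathcal K$, and let $b\ge2$ be an integer. Let $I_i$ be piecewise polynomial interpolation of degree $l$, at equally spaced nodes, on $b^i$ equal subintervals of $[0,1]$. Put $V_0=I_0$ and $V_i=I_i-I_{i-1}$.

For $i\ge1$ and $0\le k\le l$, Taylor's formula with integral remainder expresses $V_ig(x)$ as the integral of $g^{(k)}$ against a signed measure of total variation at most $Cb^{-k(i-1)}$. For $i=0$ the same holds with $k=0$.

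Apply this in each coordinate to $V_{\mathbf i}=V_{i_1}\otimes\dots\otimes V_{i_d}$. Since $\mathcal K$ is closed under setting coordinates to zero,
$$\|V_{\mathbf i}f\|_\infty\le C\min_{k\in\mathcal K}b^{-\sum_jk_j(i_j-1)_+}\le Cb^{-\beta(|\mathbf i|-d)}.$$
The last step uses $(\beta,\dots,\beta)\in\operatorname{conv}\mathcal K$. The series $\sum_{\mathbf i}V_{\mathbf i}f$ therefore converges absolutely. Its sum is $f$, because its partial sums over boxes are tensor interpolants of a continuous function.

Fix an integer $q\ge1$ and keep the terms with $|\mathbf i|\le q+d$. The error is at most $C_qb^{-\beta q}$. Each kept term is bounded by $C$ and is piecewise polynomial on a grid of $b^{|\mathbf i|}$ cells. Its coefficients in the monomials rescaled to each cell are thus bounded by a constant. Hence A1 and A2 hold with
$$s\le C_q,\qquad B\le C,\qquad n\le C_qb^{q+d},\qquad\epsilon\le C_qb^{-\beta q}.$$
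Take $b=\lceil T^{1/(q(2\beta+1))}\rceil$. Theorem 7 gives regret at most $T^{\frac{\beta+1}{2\beta+1}+\frac d{2q}+o(1)}$. It remains to choose $q\ge d/\delta$.

*Lower bound.* The set $\operatorname{conv}\mathcal K$ is closed under decreasing coordinates within the nonnegative orthant. It is therefore disjoint from $(\beta,\infty)^d$. Separating these two convex sets gives $u\ge0$ with $\sum_ju_j=1$ and $\langle u,k\rangle\le\beta$ for all $k\in\mathcal K$.

Put $n_0=T^{1/(2\beta+1)}$ and divide axis $j$ into $\lceil n_0^{u_j}\rceil$ equal parts. This gives at least $n_0$ boxes. A smooth product bump of height $cn_0^{-\beta}$ on one box has $k$-th derivative $O(c\,n_0^{\langle u,k\rangle-\beta})$. For small $c$ it lies in $\mathcal W(\mathcal K)$, and Lemma 15 applies with $g=0$. ∎

### A.7 Proof of Theorem 10

**Part (a).** Round a maximizer at random to the corners of its cell in the grid $\{0,1/q,\dots,1\}^d$, preserving its mean. For $\alpha\le1$, the loss is $O(q^{-\alpha})$. For $1<\alpha\le2$, the linear Taylor term has mean zero, so the expected loss is again $O(q^{-\alpha})$.

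On the grid, $f$ is exactly linear in $O(q^2)$ indicator features. For a well-specified stochastic linear bandit with $n$ features, $A$ actions and bounded mean rewards, phased elimination has regret $O(\sqrt{nT\ln(TA)})$ (Lattimore et al., 2020). The total regret is thus $O(q\sqrt{T\ln(Tq)}+Tq^{-\alpha})$. Take $q=\lceil T^{1/(2\alpha+2)}\rceil$.

**Part (b).** The upper bound is Theorem 8. For the lower bound it suffices to take $d=5$.

*Step 1: a hypergraph without short cycles.* For an integer $D\ge2$, put
$$k=\lceil\alpha\log_2D\rceil,\qquad v=4(2D)^{2k+2}.$$
Take three vertex classes $V_1,V_2,V_3$, each a copy of $\{0,\dots,v-1\}$. An edge consists of one vertex from each class. Choose a maximal family of edges with all degrees at most $D$ and no cycle of length at most $2k+2$.

A ball of radius $2k+1$ has at most $v/4$ vertices. If every class had more than $v/2$ vertices of degree below $D$, we could choose one from each class at mutual distances at least $2k+2$ and add that edge. Therefore the number $E$ of edges satisfies $Dv/2\le E\le Dv$. Label the edges $0,\dots,E-1$, and write $\pi_i(e)\in V_i$ for the vertices of $e$.

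For an edge $a$, define
$$\theta^a(u)=\tfrac13\big(-\tfrac12\big)^{\operatorname{dist}(u,a)}\mathbf 1\{\operatorname{dist}(u,a)\le k\},\qquad\sigma^a_e=\sum_{u\in e}\theta^a(u).$$
Suppose that the nearest vertex of an edge $e\ne a$ is at distance $i\le k$ from $a$. Its other two vertices are then at distance $i+1$, since otherwise there would be a cycle of length at most $2i+2$. Their values cancel that of the nearest vertex unless $i=k$. Hence
$$\sigma^a_a=1,\qquad|\sigma^a_e|\le2^{-k}\le D^{-\alpha}\quad(e\ne a).\tag{6}$$

This also proves the remark at the end of Section 4. The incidence vectors lie in dimension $n=3v$, and there are at least $Dn/6$ of them. Testing against $\theta^a$ shows that none is $(D/6,3)$-spanned by the others. Finally, $\ln n=O(\ln^2D)$.

*Step 2: the base reward.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and with $\chi=1$ on $[1/4,3/4]$. Given $x\in[0,1]^5$, write $x_4=(e+z)/E$, where $e=\min\{\lfloor Ex_4\rfloor,E-1\}$ and $z\in[0,1]$. Define
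$$\bar x_i=\frac{\pi_i(e)+z}{v}\quad(i\le3),\qquad\bar x_4=x_4,\qquad\bar x_5=x_5,\qquad\rho=\|x-\bar x\|_2.$$
With $\kappa=c_1E^{-\alpha-1}$, let
$$g(x)=\frac\kappa3\sum_{i=1}^3\Big[\chi(z)\big(1-(x_i-\bar x_i)^2\big)-1\Big].$$
Summand $i$ is a smooth function of $(x_i,x_4)$, with derivatives of order $j$ of size $O(\kappa E^j)$. It lies in $\Sigma_2(\alpha,L)$ when $c_1$ is small. Moreover,
$$g(x)\le-\kappa\rho^2/3,\tag{7}$$
and $g(x)=0$ when $x=\bar x$ and $z\in[1/4,3/4]$.

*Step 3: the perturbations.* Let $Z$ be a positive multiple of four, and put $\delta=1/(vZ)$ and $\Delta=c_2\delta^\alpha$. A perturbation is indexed by an edge $a$ and by integers $Z/4\le j<3Z/4$ and $0\le j'<vZ$. The number of indices is
$$N=EvZ^2/2\ge D/(4\delta^2).$$
The perturbation with index $(a,j,j')$ is
$$h(x)=\Delta\,\chi(vZx_5-j')\Big[\sum_{i=1}^3\sum_{u\in V_i}\theta^a(u)\,\chi\big(Z(vx_i-u)-j\big)-\sum_{e'\ne a}\sigma^a_{e'}\,\chi\big(Z(Ex_4-e')-j\big)\Big].$$
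For $i\le3$, its component in $(x_i,x_5)$ consists of disjoint bumps of width $\delta$ and height at most $c_2\delta^\alpha$. By (6), its component in $(x_4,x_5)$ consists of disjoint bumps of width at least $\delta/D$ and height at most $c_2(\delta/D)^\alpha$. These pairs of variables differ from those used by $g$. So $g+h$ belongs to the class when $c_1$ and $c_2$ are small.

At $\bar x$ the bumps cancel unless $e=a$:
$$h(\bar x)=\Delta\,\chi(vZx_5-j')\,\chi(Zz-j)\,\mathbf 1\{e=a\}.$$
Hence $\max(g+h)\ge\Delta$, and the sets $A_h=\{x:h(\bar x)\ne0\}$ are disjoint.

We also have $|h(x)-h(\bar x)|\le C\Delta\rho/\delta$. For fixed $x$, this difference vanishes except for at most one value of $j'$ and four values of $j$. So it is nonzero for at most $4E$ perturbations. Using (7),
$$\sum_hh(x)^2\le2\Delta^2+\frac{CE\Delta^2}{\kappa\delta^2}\,|g(x)|.$$
Off $A_h$, (7) likewise gives
$$g(x)+h(x)\le-\frac{\kappa\rho^2}3+\frac{C\Delta\rho}{\delta}\le\frac{C'\Delta^2}{\kappa\delta^2}.$$
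The three displayed hypotheses of Lemma 15 therefore hold once $E^{\alpha+2}\delta^{\alpha-2}$ is below a suitable constant.

*Step 4: the parameters.* Take $D=\lfloor\exp(c_3\sqrt{\ln T})\rfloor$ and $\delta_0=(D/T)^{1/(2\alpha+2)}$. Then
$$\ln v\le\ln E=O(\ln^2D)=O(c_3^2\ln T).$$
If $c_3$ is small, then $v\delta_0\to0$, so for large $T$ we can choose $Z$ with $\delta_0/2\le\delta\le\delta_0$. Because $\alpha>2$, a small $c_3$ also gives $E^{\alpha+2}\delta^{\alpha-2}\to0$. Finally, for $c_2\le1/20$,
$$T\Delta^2\le c_2^2D\delta^{-2}\le4c_2^2N\le N/100.$$
Lemma 15 now yields
$$R^*(T)\ge\frac{T\Delta}5\ge c\,T^{\frac{\alpha+2}{2\alpha+2}}D^{\frac{\alpha}{2\alpha+2}},$$
which proves (b). ∎

## References

- Althöfer, I., Das, G., Dobkin, D., Joseph, D. and Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9.
- Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* 62.
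- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.
- Bubeck, S., Cesa-Bianchi, N. and Kakade, S. (2012). Towards minimax policies for online linear optimization with bandit feedback. *COLT*.
- Bubeck, S., Munos, R., Stoltz, G. and Szepesvári, C. (2011). X-armed bandits. *JMLR* 12.
- Cai, T. T. and Pu, H. (2022). Stochastic continuum-armed bandits with additive models: minimax regrets and adaptive algorithm. *Ann. Statist.* 50.
- Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
- Dong, J. and Yang, L. (2023). Does sparsity help in learning misspecified linear bandits? *ICML*.
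- Du, S., Kakade, S., Wang, R. and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* 68.
- Hazan, E. and Karnin, Z. (2016). Volumetric spanners: an efficient exploration basis for learning. *JMLR* 17.
- Kandasamy, K., Schneider, J. and Póczos, B. (2015). High dimensional Bayesian optimisation and bandits via additive models. *ICML*.
- Kleinberg, R. (2005). Nearly tight bounds for the continuum-armed bandit problem. *NIPS 17*.
- Koutis, I. (2014). Simple parallel and distributed algorithms for spectral graph sparsification. *SPAA*.
- Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*. arXiv:1911.07676.
- Liu, Y., Wang, Y. and Singh, A. (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*. arXiv:2012.06076.
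- Maran, D., Metelli, A. M., Papini, M. and Restelli, M. (2024). Local linearity: the key for no-regret reinforcement learning in continuous MDPs. arXiv:2410.24071.
- Maran, D. and Szepesvári, C. (2025). Beyond least squares: uniform approximation and the hidden cost of misspecification. Also arXiv:2612.22499.
- Maran, D. and Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- Rolland, P., Scarlett, J., Bogunovic, I. and Cevher, V. (2018). High-dimensional Bayesian optimization via additive models with overlapping groups. *AISTATS*.
- Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Stone, C. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.
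- Stone, C. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* 22.
- Weinberg, S. (1964). Systematic solution of multiparticle scattering problems. *Phys. Rev.* 133.
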